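# On iterative methods for bilevel equilibrium problems with a Lipschitz-type weak Minty lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaipranop and Saejung proved a strong convergence theorem for bilevel equilibrium problems whose lower-level bifunction is pseudomonotone with respect to its solution set. We replace this assumption by a weak Minty condition with parameter $\rho$ and keep their upper-level assumptions. The lower-level problem is assumed solvable, with a bifunction that is convex and lower semicontinuous in its second variable and Lipschitz-type continuous with constants $L_1,L_2$. We obtain strong convergence whenever $2\rho\sqrt{L_1L_2}<1$. Under a demiclosedness condition, this is achieved by a Halpern iteration with inner loops, even if the constants are unknown. If they are known, an outer approximation method does not need demiclosedness. The bound is sharp: in an infinite-dimensional Hilbert space, no deterministic method converges strongly for all such problems when $2\rho\sqrt{L_1L_2}\ge1$.

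**MSC:** 47J25; 65K15; 90C33

**Keywords:** Bilevel equilibrium problems; Weak Minty condition; Halpern iteration; Lipschitz-type bifunction

## 1 Introduction

Suppose that $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and $g:\mathcal H\times\mathcal H\to\mathbb R$. The *equilibrium problem* asks for a point of
$$\Omega:=\mathrm{EP}(g,C):=\{x\in C: g(x,y)\ge0\text{ for all }y\in C\}.$$
Given a second bifunction $f$, the *bilevel equilibrium problem* asks for a point of
$$\Omega^*:=\mathrm{EP}(f,\Omega).$$

Improving a result of Yuying et al. [17], Jaipranop and Saejung [10, Theorems 15 and 16] showed that a Halpern–Korpelevič algorithm converges strongly to the solution. Both bifunctions are convex and lower semicontinuous in the second variable, and $f$ is strongly monotone with a Lipschitz diagonal subdifferential. The bifunction $g$ is Lipschitz-type continuous and weakly upper semicontinuous in the first variable, and
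$$g(y,p)\le0\quad\text{for all }y\in C\text{ and }p\in\Omega. \tag{1}$$
Recent work on hierarchical problems [3, 4, 9] relaxes the upper level but assumes that the lower level is monotone. For single-level nonmonotone equilibrium problems, methods such as that of [7] still need the inequality in (1) for at least one $p$.

More is known for single-level variational inequalities with an $\ell$-Lipschitz operator. Diakonikolas et al. [6] introduced the *weak Minty condition*, which allows (1) to fail by $\rho$ times a squared residual. The admissible range was enlarged to $\rho\ell<1/2$ by Pethick et al. [13] and to $\rho\ell<1$ by Alacaoglu et al. [1]; see also [14]. These results concern the sum of a Lipschitz operator and a maximally monotone one, and they do not select a solution. Lipschitz-type bifunctions need not have this structure (Example 5).

In this paper we replace (1) in the theorems of [10] by the weak Minty condition, throughout the range
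$$2\rho\sqrt{L_1L_2}<1,$$
where $L_1,L_2$ are the Lipschitz-type constants of $g$. Under a demiclosedness condition, which follows from the semicontinuity assumed in [10], we do so with known constants (Theorems 15 and 16) and with unknown constants (Theorem 19). With known constants, demiclosedness can be dropped (Theorem 20). Finally, no deterministic method has a larger range in infinite dimension (Theorem 22).

The idea of relaxing an inexact resolvent comes from [1, 5]. To use it here, we show that the resolvent of a Lipschitz-type bifunction, although possibly multivalued, has a value that can be computed at a linear rate for every parameter below $1/(2\sqrt{L_1L_2})$.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection $P_Ku$ onto a nonempty closed convex set $K$ is the unique $p\in K$ with $\langle u-p,y-p\rangle\le0$ for all $y\in K$. A *contraction* is a Lipschitz mapping with a constant $c\in[0,1)$. Every convex lower semicontinuous function $G:\mathcal H\to\mathbb R$ is continuous and subdifferentiable [2].

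**Lemma 1** ([2, Proposition 12.26]) *Let $G:\mathcal H\to\mathbb R$ be convex and lower semicontinuous, and let $x\in\mathcal H$. Then $G+\frac12\|\cdot-x\|^2$ has a unique minimizer on $C$. It is the only $z\in C$ such that*
$$\langle x-z,v-z\rangle\le G(v)-G(z)\quad\text{for all }v\in C.$$

**Lemma 2** ([16]) *Let $s_n\ge0$, $a_n\in[0,1]$, $\sum_n a_n=\infty$, and $\limsup_n b_n\le0$. If $s_{n+1}\le(1-a_n)s_n+a_nb_n$ for all large $n$, then $s_n\to0$.*

The next fact is also well known.

**Lemma 3** *If $K_1\supset K_2\supset\cdots$ are closed convex sets with nonempty intersection $K$, then $P_{K_n}u\to P_Ku$ for every $u\in\mathcal H$.*

*Proof* Put $p_n:=P_{K_n}u$. The numbers $\|u-p_n\|$ are nondecreasing and at most $\|u-P_Ku\|$. For $m\ge n$, we have $\|p_m-p_n\|^2\le\|u-p_m\|^2-\|u-p_n\|^2$. So $\{p_n\}$ converges to a point of $K$ that is no farther from $u$ than $P_Ku$. □

## 3 Main results

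We always assume that $f(x,x)=g(x,x)=0$ for all $x\in\mathcal H$ and that $\Omega\ne\varnothing$.

### 3.1 Some preliminaries on Lipschitz-type bifunctions

The following conditions are labeled as in [10].

- (A1) $g$ satisfies (1).
- (A2) There is $\beta>0$ such that $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in\mathcal H$.
- (A3) There are $L_1,L_2>0$ such that, for all $x,y,z\in\mathcal H$,
$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2.$$
- (A5) The bifunction is convex and lower semicontinuous in its second variable.
- (A6) $g(\cdot,y)$ is sequentially weakly upper semicontinuous for every $y\in\mathcal H$.
- (A7) The operator $S_f(x):=\partial f(x,\cdot)(x)$ is single-valued and $L$-Lipschitz on $\mathcal H$.

In Sects. 3.1–3.4, **$g$ satisfies (A3) and (A5)**. We put
$$\ell:=2\sqrt{L_1L_2},\qquad \Lambda:=4L_1+L_2,$$
and, for $\sigma>0$ and $x,y\in\mathcal H$,
$$Q_{\sigma,x}(y):=\operatorname{argmin}\Bigl\{\sigma g(y,v)+\tfrac12\|v-x\|^2:v\in C\Bigr\}.$$
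If $z=Q_{\sigma,x}(y)$, then Lemma 1 and (A3) give
$$\tfrac1\sigma\langle x-z,v-z\rangle\le g(z,v)+L_1\|y-z\|^2+L_2\|v-z\|^2\quad\text{for all }v\in C. \tag{2}$$

**Definition 4** For $y\in C$, let
$$A(y):=\{w\in\mathcal H: g(y,v)\ge\langle w,v-y\rangle\text{ for all }v\in C\},$$
and let $A(y):=\varnothing$ for $y\notin C$. Thus $y\in\Omega$ if and only if $0\in A(y)$. For $\rho\ge0$, the *weak Minty condition* and the *demiclosedness condition* are, respectively:

- (W$_\rho$) $\langle w,y-p\rangle\ge-\rho\|w\|^2$ whenever $p\in\Omega$ and $w\in A(y)$.
- (D) If $w_n\in A(y_n)$, $w_n\to0$, and $y_n\rightharpoonup y$, then $y\in\Omega$.

If $g(x,y)=\langle Fx,y-x\rangle$ with an $\ell$-Lipschitz operator $F$, then (A3) holds for all $L_1,L_2$ with $2\sqrt{L_1L_2}=\ell$. In this case $A=F+N_C$, where $N_C$ is the normal cone, and (W$_\rho$) is the condition of [1, 13] imposed at every solution.

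*Example 5* Let $C=\mathcal H=\mathbb R^2\times\mathcal H_0$ for a Hilbert space $\mathcal H_0$. Write $x'$ for the component of $x$ in $\mathbb R^2$, and let $J$ be the rotation through a right angle. Put
$$g(x,y):=\langle Jx',y'-x'\rangle+\tfrac14\|x'\|\|y'-x'\|.$$
The left side of (A3) is at most $\frac54\|x-y\|\|y-z\|$, so we may take $\ell=5/4$. The set $A(x)$ is the disc in $\mathbb R^2\times\{0\}$ with center $Jx'$ and radius $\|x'\|/4$. Hence $\Omega=\{0\}\times\mathcal H_0$, and for $w\in A(x)$ and $p\in\Omega$,
$$\langle w,x-p\rangle\ge-\tfrac14\|x'\|^2\ge-\tfrac49\|w\|^2.$$
So (W$_\rho$) holds with $\rho\ell=5/9$. However, $g(x,p)=\|x'\|^2/4$, and the inequality in (1) fails for every $p\in\Omega$. Moreover, $A$ is not the sum of a Lipschitz operator and a monotone one, since a monotone operator on $\mathbb R^2$ is single-valued almost everywhere.

We first show that (A3) and (A5) supply all the norm continuity that we need.

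**Lemma 6** *Suppose that $z_k\in C$, $z_k\to y$, $w_k\to w$, $\delta_k\to0$, and*
$$\langle w_k,v-z_k\rangle\le g(z_k,v)+L_2\|v-z_k\|^2+\delta_k\quad\text{for all }v\in C.$$
*Then $w\in A(y)$. In particular:*

(i) *The graph of $A$ is closed in the norm topology.*

(ii) *If $y_k\to y$ and $Q_{\sigma,x}(y_k)\to y$, then $(x-y)/\sigma\in A(y)$.*

*Proof* Choose $r>0$ such that $g(y,u)\le1$ whenever $\|u-y\|\le r$. For $z\ne y$, put $\tau:=\|z-y\|$ and $u:=y+r(y-z)/\tau$. Then $y=z+\frac{\tau}{\tau+r}(u-z)$. By convexity and (A3),
$$g(z,y)\le\frac{\tau}{\tau+r}g(z,u)\le\frac{\tau}{\tau+r}\bigl(g(z,y)+1+L_1\tau^2+L_2r^2\bigr).$$
Thus $g(z,y)\le\frac\tau r(1+L_1\tau^2+L_2r^2)$, and so $\limsup_kg(z_k,y)\le0$. Since
$$g(z_k,v)\le g(z_k,y)+g(y,v)+L_1\|z_k-y\|^2+L_2\|y-v\|^2,$$
we obtain
$$\langle w,v-y\rangle\le g(y,v)+2L_2\|v-y\|^2\quad\text{for all }v\in C.$$
Replace $v$ by $y+s(v-y)$, use convexity, divide by $s$, and let $s\downarrow0$. This gives $w\in A(y)$. Statement (i) is immediate, and (ii) follows from (2). □

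**Lemma 7** *If $z=Q_{\sigma,x}(y)$, $z^+=Q_{\sigma,x}(z)$, and $s\in(0,1]$, then*
$$(1-\sigma L_2s)\|z^+-z\|^2\le\frac{\sigma L_1}{s}\|z-y\|^2.$$

*Proof* Put $d:=z^+-z$. From (2) with $v:=z+sd$ and the convexity of $g(z,\cdot)$,
$$s\langle x-z,d\rangle\le s\sigma g(z,z^+)+\sigma L_1\|z-y\|^2+\sigma L_2s^2\|d\|^2.$$
Lemma 1 for the minimizer $z^+$, tested at $z$, gives $\sigma g(z,z^+)\le\langle x-z,d\rangle-\|d\|^2$. Combining the two inequalities proves the claim. □

The next lemma is in the spirit of the Brøndsted–Rockafellar theorem. It lets us apply (W$_\rho$) at approximate resolvent points, with no upper bound on $\sigma$.

**Lemma 8** *Assume* (W$_\rho$). *Let $\sigma>0$ and $z=Q_{\sigma,x}(y)$. Then there are $\bar z\in C$ and $r\in\sigma A(\bar z)$ such that, with $\bar x:=\bar z+r$,*
$$\max\{\|\bar z-z\|,\ \|\bar x-x\|,\ \|r-(x-z)\|\}\le(1+\sigma\Lambda)\|y-z\| \tag{3}$$
*and*
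$$\langle r,\bar x-p\rangle\ge(1-\rho/\sigma)\|r\|^2\quad\text{for all }p\in\Omega. \tag{4}$$

*Proof* Put $w:=(x-z)/\sigma$, $\tau:=1/\Lambda$, and $\hat x:=z+\tau w$. By Lemma 1, $z=Q_{\tau,\hat x}(y)$. Define $y_0:=y$ and $y_{k+1}:=Q_{\tau,\hat x}(y_k)$, so that $y_1=z$. Since $1-\tau L_2=4\tau L_1$, Lemma 7 with $s=1$ gives
$$\|y_{k+2}-y_{k+1}\|\le\tfrac12\|y_{k+1}-y_k\|.$$
Hence $y_k\to\bar z\in C$, where $\|\bar z-z\|\le\|y-z\|$. By Lemma 6(ii),
$$\bar w:=(\hat x-\bar z)/\tau=w+\Lambda(z-\bar z)\in A(\bar z).$$
Then $r:=\sigma\bar w$ satisfies (3). Finally, $\langle r,\bar x-p\rangle=\|r\|^2+\sigma\langle\bar w,\bar z-p\rangle$, and (4) follows from (W$_\rho$). □

**Definition 9** Fix $y^0\in C$ once and for all. For $\sigma>0$, $t\in(0,1]$, and $x\in\mathcal H$, the *inner loop with data $(\sigma,t,x)$* is
$$z^k:=Q_{\sigma,x}(y^k),\qquad y^{k+1}:=(1-t)y^k+tz^k\qquad(k\ge0).$$
We call $(\sigma,t)$ *admissible* if $\sigma\ell<1$ and one of the following holds:

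(a) $L_1\le L_2$ and $t=1$;

(b) $L_1>L_2$ and $\kappa(t):=at^2+\dfrac{(1-t)^2}{1-b}<1$, where $a:=2\sigma L_1$ and $b:=2\sigma L_2$.

In case (b), we have $b^2<ab=\sigma^2\ell^2<1$. The choice $t=1/(1+a-ab)\in(0,1)$ gives $\kappa(t)=a/(1+a-ab)<1$. Since $\kappa$ is continuous, in both cases *every $\sigma\in(0,1/\ell)$ belongs to an admissible pair with rational $t$*.

**Lemma 10** *Let $(\sigma,t)$ be admissible. There are $M>0$ and $q\in(0,1)$, independent of $x$, such that the inner loop satisfies*
$$\|z^k-y^k\|\le Mq^k(1+\|x\|)\quad\text{for all }k\ge0.$$
*Moreover, $\{y^k\}$ converges to a point $y$ with $(x-y)/\sigma\in A(y)$.*

*Proof* We use a regularized gap function (cf. [11]). For $y,v\in C$, put
$$G(y,v):=2\sigma g(y,v)+\|v-x\|^2-\|y-x\|^2,\qquad\Delta(y):=-\min_{v\in C}G(y,v).$$
Let $z:=Q_{\sigma,x}(y)$ and $d:=z-y$. By Lemma 1,
$$G(y,v)\ge-\Delta(y)+\|v-z\|^2\quad\text{for all }v\in C. \tag{5}$$
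Taking $v=y$ gives $\|d\|^2\le\Delta(y)$. Fix $\xi\in\partial g(y^0,\cdot)(y^0)$. Then
$$G(y^0,v)\ge2\langle\sigma\xi+y^0-x,v-y^0\rangle+\|v-y^0\|^2\ge-\|\sigma\xi+y^0-x\|^2.$$
Hence $\sqrt{\Delta(y^0)}\le M(1+\|x\|)$ with $M:=1+\|\sigma\xi+y^0\|$.

Case 1: $L_1\le L_2$. Lemma 7 with $s:=\sqrt{L_1/L_2}$ gives
$$\|z^{k+1}-y^{k+1}\|^2\le\frac{\sigma\ell}{2-\sigma\ell}\|z^k-y^k\|^2.$$
So the estimate holds with $q^2:=\sigma\ell/(2-\sigma\ell)$.

Case 2: $L_1>L_2$. Put $y^+:=y+td$. The strong convexity of $G(y,\cdot)$ gives
$$G(y,y^+)\le-t\Delta(y)-t(1-t)\|d\|^2.$$
The quadratic terms cancel in $G(y,v)-G(y,y^+)-G(y^+,v)$. Therefore (A3) and (5) yield, for $v\in C$,
$$\begin{aligned}
G(y^+,v)&\ge G(y,v)-G(y,y^+)-at^2\|d\|^2-b\|v-y^+\|^2\\
&\ge-(1-t)\Delta(y)+\bigl(t(1-t)-at^2\bigr)\|d\|^2+\|v-z\|^2-b\|v-y^+\|^2.
\end{aligned}$$
Since $0<b<1$ and $z-y^+=(1-t)d$, we have
$$b\|v-y^+\|^2\le\|v-z\|^2+\frac{b}{1-b}(1-t)^2\|d\|^2.$$
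It follows that
$$\Delta(y^+)\le(1-t)\bigl(\Delta(y)-\|d\|^2\bigr)+\kappa(t)\|d\|^2\le q^2\Delta(y),$$
where $q^2:=\max\{1-t,\kappa(t)\}<1$. Thus $\|z^k-y^k\|^2\le\Delta(y^k)\le q^{2k}\Delta(y^0)$.

In both cases, $\{y^k\}$ is a Cauchy sequence and $z^k-y^k\to0$. The last assertion follows from Lemma 6(ii). □

**Lemma 11** *Let $\rho\ell<1$. Then*
$$\widehat\Omega:=\{p\in\mathcal H:\langle w,y-p\rangle\ge-\rho\|w\|^2\text{ whenever }w\in A(y)\}\subset\Omega.$$
*In particular, if* (W$_\rho$) *holds, then $\Omega=\widehat\Omega$ is closed and convex.*

*Proof* Let $p\in\widehat\Omega$ and $\sigma\in(\rho,1/\ell)$. By Lemma 10, there is $y$ with $w:=(p-y)/\sigma\in A(y)$. Then $-\sigma\|w\|^2\ge-\rho\|w\|^2$, so $w=0$ and $p=y\in\Omega$. The set $\widehat\Omega$ is closed and convex because its defining inequalities are affine in $p$. □

*Remark 12* Condition (A1) implies (W$_0$), since $\langle w,p-y\rangle\le g(y,p)$ for $w\in A(y)$. Condition (D) holds in each of the following cases.

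(a) $g$ satisfies (A6). Pass to the upper limit in $g(y_n,v)\ge\langle w_n,v-y_n\rangle$.

(b) $\mathcal H$ is finite-dimensional. Use Lemma 6(i).

(c) $\rho\ell<1$ and $A$ is *$\rho$-cohypomonotone*, that is, $\langle w-w',y-y'\rangle\ge-\rho\|w-w'\|^2$ whenever $w\in A(y)$ and $w'\in A(y')$. Indeed, the weak limit in (D) then lies in $\widehat\Omega$. In this case (W$_\rho$) also holds.

**Lemma 13** (cf. [10, Lemmas 10–12]) *Suppose that $\Omega$ is closed and convex, $f$ satisfies* (A2), (A5), *and* (A7), *and $0<\mu<2\beta/L^2$. Then $h:=I-\mu S_f$ is a contraction, and $\Omega^*$ consists of the unique fixed point of $P_\Omega h$.*

*Proof* The subgradient inequality and (A2) show that $S_f$ is $\beta$-strongly monotone. Hence $\|h(x)-h(y)\|^2\le(1-2\mu\beta+\mu^2L^2)\|x-y\|^2$. If $x^*=P_\Omega h(x^*)$, then $f(x^*,y)\ge\langle S_f(x^*),y-x^*\rangle\ge0$ for all $y\in\Omega$. By (A2), $\Omega^*$ has at most one point. □

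### 3.2 On the Halpern algorithm with an inner loop

**Assumption 1** Let $h:\mathcal H\to\mathcal H$ be a contraction, and suppose that

(i) $g$ satisfies (A3), (A5), (W$_\rho$), and (D), where $2\rho\sqrt{L_1L_2}<1$;

(ii) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;

(iii) $\{\beta_n\}\subset[0,1]$ and $\limsup_n\beta_n<1$.

**Algorithm 1** Choose an admissible pair $(\sigma,t)$ with $\sigma>\rho$, a number $\theta\in(0,1-\rho/\sigma]$, and $x_1\in\mathcal H$. Given $x_n$, run the inner loop with data $(\sigma,t,x_n)$ until
$$(1+\sigma)\|z^k-y^k\|\le\alpha_n^2(1+\|x_n\|). \tag{6}$$
Then put $(y_n,z_n):=(y^k,z^k)$ and
$$\begin{cases}
v_n:=(1-\theta)x_n+\theta z_n;\\
x_{n+1}:=\beta_nx_n+(1-\beta_n)\bigl(\alpha_nh(v_n)+(1-\alpha_n)v_n\bigr).
\end{cases}$$

By Lemma 11, there is a unique $x^*$ with $x^*=P_\Omega h(x^*)$. The next lemma allows variable parameters, which will be needed in Sect. 3.3.

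**Lemma 14** *Let Assumption 1 hold, and let $\sigma>\rho$ and $\gamma:=1-\rho/\sigma$. Suppose that, for all large $n$, we have $\sigma_n\ge\sigma$, $0<\theta_n\le\gamma$, and*
$$\begin{gathered}
z_n=Q_{\sigma_n,x_n}(y_n),\qquad(1+\sigma_n)\|y_n-z_n\|\le\varepsilon_n(1+\|x_n\|),\\
v_n=(1-\theta_n)x_n+\theta_nz_n,\qquad u_n=\alpha_nh(v_n)+(1-\alpha_n)v_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)u_n.
\end{gathered}$$
*If $\varepsilon_n/\alpha_n\to0$ and $\alpha_n/\theta_n\to0$, then $x_n\to x^*$.*

*Proof* Write $p:=x^*$, let $1-\nu<1$ be a contraction constant of $h$, and consider only large $n$. Let $\bar z_n,r_n,\bar x_n$ be given by Lemma 8, and put
$$\bar v_n:=(1-\theta_n)\bar x_n+\theta_n\bar z_n=\bar x_n-\theta_nr_n.$$
With $K:=\max\{1,\Lambda\}$, inequality (3) gives
$$\max\{\|\bar x_n-x_n\|,\|\bar v_n-v_n\|\}\le K\varepsilon_n(1+\|x_n\|). \tag{7}$$
By (4) and $\theta_n\le\gamma$,
$$\|\bar v_n-p\|^2\le\|\bar x_n-p\|^2-\theta_n(2\gamma-\theta_n)\|r_n\|^2\le\|\bar x_n-p\|^2-\gamma\theta_n\|r_n\|^2. \tag{8}$$
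We also have
$$\|u_n-p-\alpha_n(h(p)-p)\|\le(1-\nu\alpha_n)\|v_n-p\|. \tag{9}$$

We first prove that $\{x_n\}$ is bounded. From (7)–(9),
$$\|u_n-p\|\le(1-\nu\alpha_n)\|x_n-p\|+2K\varepsilon_n(1+\|p\|+\|x_n-p\|)+\alpha_n\|h(p)-p\|.$$
Eventually $4K\varepsilon_n\le\nu\alpha_n$, and then
$$\|u_n-p\|\le\Bigl(1-\frac{\nu\alpha_n}2\Bigr)\|x_n-p\|+\frac{\nu\alpha_n}2M_0,\qquad M_0:=1+\|p\|+\frac2\nu\|h(p)-p\|.$$
Thus $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,M_0\}$. So $\{x_n\}$ is bounded, and hence so are $\{v_n\}$ and $\{u_n\}$.

By (7) and (8), there is now $M_1>0$ such that
$$\|v_n-p\|^2\le\|x_n-p\|^2-\gamma\theta_n\|r_n\|^2+M_1\varepsilon_n.$$
Combine this with (9), the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, and the convexity of $\|\cdot\|^2$. We obtain
$$\|x_{n+1}-p\|^2\le(1-\nu a_n)\|x_n-p\|^2+a_nb_n, \tag{10}$$
where $a_n:=(1-\beta_n)\alpha_n$ and
$$b_n:=2\langle h(p)-p,u_n-p\rangle-(1-\nu\alpha_n)\gamma\frac{\theta_n}{\alpha_n}\|r_n\|^2+M_1\frac{\varepsilon_n}{\alpha_n}.$$

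Since $\sum_na_n=\infty$, by Lemma 2 it suffices to show that $\limsup_nb_n\le0$. Suppose instead that $b_{n_k}\ge\delta>0$ along a subsequence. We may assume that $u_{n_k}\rightharpoonup y$. The first term of $b_n$ is bounded and $\theta_n/\alpha_n\to\infty$, so $r_{n_k}\to0$. Note that
$$u_n-v_n\to0,\qquad v_n-\bar v_n\to0,\qquad\bar v_n-\bar z_n=(1-\theta_n)r_n.$$
Hence $\bar z_{n_k}\rightharpoonup y$. Since $r_{n_k}/\sigma_{n_k}\in A(\bar z_{n_k})$ tends to zero, (D) gives $y\in\Omega$. Therefore
$$\limsup_kb_{n_k}\le2\langle h(p)-p,y-p\rangle\le0,$$
a contradiction. □

**Theorem 15** *Under Assumption 1, the sequence generated by Algorithm 1 converges strongly to $x^*=P_\Omega h(x^*)$. Step $n$ uses $O(1+\log(1/\alpha_n))$ evaluations of $Q$.*

*Proof* By Lemma 10, the test (6) holds once $(1+\sigma)Mq^k\le\alpha_n^2$. This proves the second assertion. For the first, apply Lemma 14 with $\sigma_n:=\sigma$, $\theta_n:=\theta$, and $\varepsilon_n:=\alpha_n^2$. □

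The bilevel version reads as follows.

**Theorem 16** *Suppose that* (i)–(iii) *of Assumption 1 hold and that $f$ satisfies* (A2), (A5), *and* (A7). *Replace the last line of Algorithm 1 by*
$$x_{n+1}:=\beta_nx_n+(1-\beta_n)\bigl(v_n-\alpha_nS_f(v_n)\bigr). \tag{11}$$
*Then $\{x_n\}$ converges strongly to the unique point of $\Omega^*$.*

*Proof* Take $\mu$ and $h$ as in Lemma 13, and put $\alpha_n':=\alpha_n/\mu$. Then
$$v_n-\alpha_nS_f(v_n)=\alpha_n'h(v_n)+(1-\alpha_n')v_n,$$
and $\alpha_n'<1$ for large $n$. Apply Lemma 14 with $\alpha_n'$ in place of $\alpha_n$ and $\varepsilon_n:=\alpha_n^2$. □

*Remark 17* We compare these results with [10, Theorems 15 and 16].

(a) Conditions (A1) and (A6) are weakened to (W$_\rho$) and (D). By Remark 12, every problem covered by those theorems is covered here with $\rho=0$.

(b) The cost is a logarithmic number of convex programs per step instead of two.

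(c) Let $\alpha_n:=1/(n+1)$. Summing (10) gives $\sum_{n=N}^{2N}\|r_n\|^2=O(1)$. Hence, within $O(N\log N)$ evaluations of $Q$, some $z_n$ lies at distance $O(N^{-2})$ from a point $\bar z_n$ with $\operatorname{dist}(0,A(\bar z_n))=O(N^{-1/2})$. This is the order obtained in [1] for the operator case.

The algorithm of [10] itself does not cover our range. We show this with a planar rotation, a standard test case for weak Minty problems (cf. [13]).

*Example 18* Let $C=\mathcal H=\mathbb R^2$, identified with the complex plane. Put $\omega:=e^{2\pi i/3}$, $g(x,y):=\langle\omega x,y-x\rangle$, and $h:=0$. Then $\Omega=\{0\}$, and Assumption 1(i) holds with $L_1=L_2=\rho=1/2$. Algorithm 1 of [10] uses
$$v_n=Q_{\lambda_n,x_n}\bigl(Q_{\lambda_n,x_n}(x_n)\bigr)=(1-\lambda_n\omega+\lambda_n^2\omega^2)x_n,$$
where $\{\lambda_n\}$ lies in a compact subset of $(0,1)$. Thus $x_{n+1}=m_nx_n$ with
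$$\operatorname{Re}m_n=\beta_n+(1-\beta_n)(1-\alpha_n)\bigl(1+\tfrac12\lambda_n(1-\lambda_n)\bigr).$$
These numbers are positive, and their lower limit exceeds $1$. So $\|x_n\|\to\infty$ for every $x_1\ne0$ and every choice of parameters allowed in [10].

### 3.3 On the algorithm with parameter search

We now remove the need to know $\rho$, $L_1$, and $L_2$. It is not enough to take $\sigma$ small, because $\sigma$ must exceed $\rho$. We use instead the largest trial value for which the inner loop succeeds.

**Assumption 2** In addition to Assumption 1, suppose that

(i) $\{\theta_n\}\subset(0,1]$, $\theta_n\to0$, and $\alpha_n/\theta_n\to0$;

(ii) $J_n$ and $N_n$ are positive integers with $J_n\to\infty$ and $N_n/\log(1/\alpha_n)\to\infty$.

For example, we can take $\alpha_n=1/(n+1)$, $\theta_n=1/\log(n+2)$, $J_n=\lceil\log(n+1)\rceil$, and $N_n=J_n^2$.

**Algorithm 2** Enumerate the rational points of $(0,\infty)\times(0,1]$ as $(\sigma^{(j)},t^{(j)})$, $j\ge1$, and choose $x_1\in\mathcal H$. Given $x_n$, run $N_n$ steps of the inner loop with data $(\sigma^{(j)},t^{(j)},x_n)$ for each $j\le J_n$. Call $j$ *successful* if one of these steps satisfies (6) with $\sigma=\sigma^{(j)}$.

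If no $j$ is successful, put $z_n:=x_n$. Otherwise, take the first successful $j$ with the largest $\sigma^{(j)}$, put $\sigma_n:=\sigma^{(j)}$, and let $(y_n,z_n)$ be its first pair satisfying (6). Then put
$$\begin{cases}
v_n:=(1-\theta_n)x_n+\theta_nz_n;\\
x_{n+1}:=\beta_nx_n+(1-\beta_n)\bigl(\alpha_nh(v_n)+(1-\alpha_n)v_n\bigr).
\end{cases}$$

**Theorem 19** *Under Assumption 2, the sequence generated by Algorithm 2 converges strongly to $x^*=P_\Omega h(x^*)$. If $f$ satisfies* (A2), (A5), *and* (A7), *and the last line is replaced by* (11), *then the sequence converges strongly to the unique point of $\Omega^*$.*

*Proof* There is an admissible rational pair $(\sigma,t)$ with $\rho<\sigma<1/\ell$. By Lemma 10, its inner loop passes the test (6) within $O(1+\log(1/\alpha_n))$ steps, uniformly in $x_n$. By Assumption 2(ii), this pair is tried and is successful for all large $n$. Hence eventually $\sigma_n\ge\sigma$ and $\theta_n\le1-\rho/\sigma$. Lemma 14 with $\varepsilon_n:=\alpha_n^2$ gives the first assertion. The second follows as in Theorem 16. □

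The bilevel version of Algorithm 2 uses none of the constants $\rho,L_1,L_2,\beta,L$. It does require (A3) to hold, whereas the line search theorem [10, Theorem 25] assumes (A1) and joint weak continuity instead. Thus Theorem 19 does not contain that result.

### 3.4 On the algorithm without demiclosedness

With known constants, (D) can be dropped by storing the separating half-spaces. This is the shrinking projection idea of [15], which was applied to equilibrium problems in [7]; see also [8] for methods without joint weak continuity. Our half-spaces are inexact, so we use them on a ball whose radius is found during the iteration.

**Algorithm 3** Choose an admissible pair $(\sigma,t)$ with $\sigma>\rho$ and a point $x_1\in\mathcal H$. Put $\gamma:=1-\rho/\sigma$ and $R_0:=1$. Given $x_n$, run the inner loop with data $(\sigma,t,x_n)$ until it produces a pair $(y_n,z_n)$ with
$$(1+\sigma\Lambda)\|y_n-z_n\|\le1/n.$$
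Put $d_n:=x_n-z_n$ and, for $R>0$,
$$\begin{aligned}
D_n(R)&:=\Bigl\{p:\langle d_n,x_n-p\rangle\ge\gamma\|d_n\|^2-\frac{3\|d_n\|+\|x_n\|+R+1}{n}\Bigr\},\\
K_n(R)&:=\{p:\|p\|\le R\}\cap D_1(R)\cap\dots\cap D_n(R).
\end{aligned}$$
Let $R_n$ be the least integer $R\ge R_{n-1}$ such that
$$K_n(R)\ne\varnothing\quad\text{and}\quad\|P_{K_n(R)}h(x_n)\|\le R-1. \tag{12}$$
Finally, put $x_{n+1}:=P_{K_n(R_n)}h(x_n)$.

**Theorem 20** *Suppose that $g$ satisfies* (A3), (A5), *and* (W$_\rho$) *with $2\rho\sqrt{L_1L_2}<1$, and that $h$ is a contraction. Then Algorithm 3 is well defined and converges strongly to $x^*=P_\Omega h(x^*)$. If $f$ and $h=I-\mu S_f$ are as in Lemma 13, then the limit is the unique point of $\Omega^*$.*

*Proof* The inner loops terminate by Lemma 10. Let $\bar z_n,r_n,\bar x_n$ be given by Lemma 8. The errors in (3) are at most $1/n$. For $p\in\Omega$ with $\|p\|\le R$, inequality (4) gives
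$$\langle d_n,x_n-p\rangle\ge\gamma\|r_n\|^2-\frac{\|r_n\|+\|x_n\|+R}{n}.$$
Moreover, $\|r_n\|\le\|d_n\|+1$ and $\|r_n\|^2\ge\|d_n\|^2-2\|d_n\|/n$. Hence $p\in D_n(R)$, and so
$$\{p\in\Omega:\|p\|\le R\}\subset K_n(R). \tag{13}$$
It follows that (12) holds for every $R\ge1+\|x^*\|+\|h(x_n)-x^*\|$. Thus $R_n$ exists.

Let $c<1$ be a contraction constant of $h$. If $R_n\to\infty$, then (13) gives, for all large $n$,
$$\|x_{n+1}-x^*\|\le\|h(x_n)-x^*\|\le c\|x_n-x^*\|+\|h(x^*)-x^*\|.$$
Then $\{x_n\}$ is bounded, so all sufficiently large $R$ satisfy (12) at every step. This contradicts $R_n\to\infty$. Hence $R_n$ is eventually equal to some $R$.

The sets $K_n(R)$ are nonempty, weakly compact, and decreasing. Their intersection $K$ is therefore nonempty. Let $\hat x$ be the fixed point of $P_Kh$. For large $n$,
$$\|x_{n+1}-\hat x\|\le c\|x_n-\hat x\|+\|P_{K_n(R)}h(\hat x)-P_Kh(\hat x)\|,$$
so $x_n\to\hat x$ by Lemmas 2 and 3. Since $\hat x\in D_n(R)$,
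$$\gamma\|d_n\|^2\le\Bigl(\|x_n-\hat x\|+\frac3n\Bigr)\|d_n\|+\frac{\|x_n\|+R+1}{n}.$$
Thus $d_n\to0$. By (3), $\bar z_n\to\hat x$ and $r_n\to0$, and Lemma 6(i) gives $\hat x\in\Omega$.

By (13), $\langle h(\hat x)-\hat x,p-\hat x\rangle\le0$ for all $p\in\Omega$ with $\|p\|\le R$. Since $\|\hat x\|\le R-1$ and $\Omega$ is convex, this holds for all $p\in\Omega$. Hence $\hat x=x^*$. □

### 3.5 On the sharpness of the bound

**Definition 21** A *deterministic method* is any rule which, at step $m$, chooses a query $q_m\in\mathcal H$ and a guess $x_m\in\mathcal H$. The choice may depend on $C$, $f$, the constants in the assumptions, and the functions $g(q_1,\cdot),\dots,g(q_{m-1},\cdot)$. The method *solves* a problem if $\{x_m\}$ converges strongly to a point of $\Omega^*$.

Algorithms 1–3 are of this form, since $Q_{\sigma,x}(y)$ is determined by $g(y,\cdot)$. The guess is repeated while an inner loop runs. The next proof uses the resisting oracle technique of Nemirovski and Yudin [12].

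**Theorem 22** *Let $C=\mathcal H$ be infinite-dimensional, and let $L_1,L_2,\rho>0$ satisfy $2\rho\sqrt{L_1L_2}\ge1$. For every $f$ and every deterministic method, there is a bifunction $g(x,y)=\langle Fx,y-x\rangle$ satisfying* (A3), (A5), (W$_\rho$), *and* (D) *such that $\Omega$ is a singleton and the method does not solve the problem.*

*Proof* Put $\ell:=2\sqrt{L_1L_2}$ and fix a unit vector $e$. For a family $\mathcal L$ of pairs $(p,\eta)$ with *center* $p\perp e$ and *height* $\eta>0$, define
$$\chi(x):=\min\Bigl\{\tfrac14,\ \inf_{(p,\eta)\in\mathcal L}\bigl(\eta+\|x-p\|^2\bigr)\Bigr\},$$
$$\varphi(x):=\max\{\langle e,x\rangle,\chi(x)\},\qquad Fx:=-\ell\varphi(x)e.$$
Each function $s\mapsto\min\{1/4,\eta+s^2\}$ is $1$-Lipschitz. Hence $F$ is $\ell$-Lipschitz, and $g$ satisfies (A3) and (A5). Moreover, $A(x)=\{Fx\}$.

*Construction.* We build $\mathcal L$ while the method runs, keeping two marked pairs called the *base* and the *target*. Initially $\mathcal L=\{(0,1/4)\}$, and this pair carries both marks.

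At step $m$, answer the query $q_m$ using the current family. Then choose orthonormal vectors $u_m,u_m'$ orthogonal to $e$, to $q_1,\dots,q_m$, and to all $u_i,u_i'$ with $i<m$. The existing centers lie in the span of these earlier $u_i,u_i'$. The *refinement* of $(p,\eta)$ at this step is
$$\bigl(p+\sqrt{\eta/2}\,u_m,\ \eta/2\bigr).$$
Proceed as follows.

(a) If the distance from $x_m$ to the target center exceeds $1/4$, add the refinement of the target and make it the new target.

(b) Otherwise, add the refinement $(\tilde p,\tilde\eta)$ of the base and make it the new base. Also add $(\tilde p+\frac12u_m',\tilde\eta)$ and make it the new target.

For $i\le m$, orthogonality gives
$$\frac\eta2+\bigl\|q_i-p-\sqrt{\eta/2}\,u_m\bigr\|^2=\eta+\|q_i-p\|^2,\qquad\bigl\|q_i-\tilde p-\tfrac12u_m'\bigr\|^2\ge\tfrac14.$$
So the added pairs do not change $\chi(q_1),\dots,\chi(q_m)$. All answers therefore agree with the operator $F$ defined by the final family. List that family as $\{(p_i,\eta_i)\}$ in order of creation.

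Case 1: (b) occurs finitely often. Eventually each pair is the refinement of the preceding one. Hence $\eta_i\to0$ and $p_i\to p^*$ for some $p^*$. By the condition in (a), $\liminf_m\|x_m-p^*\|\ge1/4$.

Case 2: (b) occurs at steps $m_1<m_2<\cdots$. Let $(\tilde p_k,\tilde\eta_k)$ be the base created at step $m_k$. Then $\tilde\eta_k\to0$ and $\tilde p_k\to p^*$ for some $p^*$. Every target center created at a step in $[m_k,m_{k+1})$ has the form
$$\tilde p_k+\tfrac12u_{m_k}'+\zeta,\qquad\|\zeta\|^2\le\tilde\eta_k,$$
where $\tilde p_k$ and $\zeta$ are orthogonal to $u_{m_k}'$. Thus $p_i\rightharpoonup p^*$. The condition in (b) gives $\langle x_{m_{k+1}},u_{m_k}'\rangle\ge1/4$. Since $u_{m_k}'\rightharpoonup0$, the sequence $\{x_m\}$ does not converge strongly.

*Verification.* In both cases $x_m\not\to p^*$ and $p_i\rightharpoonup p^*$, while $\eta_i+\|p_i-p^*\|^2\to0$ along a subsequence. Hence $p^*\perp e$ and $Fp^*=0$.

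Suppose that $y_n\rightharpoonup y$ and $Fy_n\to0$. Then $\chi(y_n)\to0$, so there are indices $i_n$ with $\eta_{i_n}+\|y_n-p_{i_n}\|^2\to0$. Since all heights are positive, $i_n\to\infty$, and therefore $y=p^*$. This proves (D). Applied to constant sequences, it also proves that $\Omega=\{p^*\}$, and so $\Omega^*=\{p^*\}$. Finally,
$$\langle Fx,x-p^*\rangle=-\ell\varphi(x)\langle e,x\rangle\ge-\ell\varphi(x)^2=-\frac1\ell\|Fx\|^2\ge-\rho\|Fx\|^2,$$
which is (W$_\rho$). □

Theorems 20 and 22 give the following characterization.

**Corollary 23** *Let $\mathcal H$ be infinite-dimensional, $L_1,L_2>0$, and $\rho\ge0$. Consider all bilevel problems with $\Omega\ne\varnothing$ in which $g$ satisfies* (A3), (A5), *and* (W$_\rho$) *with these constants, and $f$ satisfies* (A2), (A5), *and* (A7). *Some deterministic method solves all of them if and only if $2\rho\sqrt{L_1L_2}<1$.*

*Remark 24*

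(a) The threshold also matters in the plane. Let $Z$ be any nonempty closed subset of the line $e^\perp\subset\mathbb R^2$, and put $Fx:=-\ell\operatorname{dist}(x,Z)e$. The last computation above shows that (W$_{1/\ell}$) holds, while $\Omega=Z$. So $\Omega$ need not be convex when $\rho\ell=1$.

(b) Alacaoglu et al. [1] mention the conjecture that first-order methods for min-max problems cannot go beyond $\rho=1/\ell$. Theorem 22 establishes this barrier for deterministic methods and general Lipschitz operators under the weak Minty condition. It makes no claim about the smaller classes of saddle gradient operators or cohypomonotone operators.

## 4 Conclusion

For a Lipschitz-type lower level, the pseudomonotonicity assumption in [10, Theorems 15 and 16] can be replaced by the weak Minty condition whenever $2\rho\sqrt{L_1L_2}<1$, provided that the extragradient step is replaced by a relaxed step computed with an inner loop. Under demiclosedness, the constants need not be known. With known constants, no weak continuity assumption is needed. In infinite dimension, no deterministic method converges strongly on a larger range of $\rho$.

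## References

1. Alacaoglu, A., Kim, D., Wright, S.J.: Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. In: International Conference on Machine Learning (2024)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
4. Boţ, R.I., Chenchene, E., Hulett, D.A.: Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181
5. Combettes, P.L., Pennanen, T.: Proximal methods for cohypomonotone operators. SIAM J. Control Optim. **43**, 731–742 (2004)
6. Diakonikolas, J., Daskalakis, C., Jordan, M.I.: Efficient methods for structured nonconvex-nonconcave min-max optimization. In: International Conference on Artificial Intelligence and Statistics (2021)
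7. Dinh, B.V., Kim, D.S.: Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. J. Comput. Appl. Math. **302**, 106–117 (2016)
8. Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.S.: The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Manuscript, https://math.ntnu.edu.tw/~jschen/Papers/VPEA4NEP-final.pdf
9. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
10. Jaipranop, C., Saejung, S.: On iterative methods for bilevel equilibrium problems. J. Inequal. Appl. **2021** (2021)
11. Mastroeni, G.: Gap functions for equilibrium problems. J. Glob. Optim. **27**, 411–426 (2003)
12. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Pethick, T., Latafat, P., Patrinos, P., Fercoq, O., Cevher, V.: Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. In: International Conference on Learning Representations (2022)
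14. Pethick, T., Mavrothalassitis, I., Cevher, V.: Efficient interpolation between extragradient and proximal methods for weak MVIs. In: International Conference on Learning Representations (2025)
15. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
16. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
17. Yuying, T., Dinh, B.V., Kim, D.S., Plubtieng, S.: Extragradient subgradient methods for solving bilevel equilibrium problems. J. Inequal. Appl. **2018**, Article ID 327 (2018)
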